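# The Price of Unknown Audience Retention Rates in Decentralized Coded Video Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coded caching schemes for video can exploit the audience retention rates, which record how many viewers reach each of the $B$ chunks of a video. We ask how much is lost if the caches are filled before these rates are known. We use the model of Yang, Mohammadi Amiri and Gündüz, with asynchronous arrivals, static decentralized caches, slot-by-slot delivery and large chunks. The *price* of a family of retention rates is the least factor within which a single placement can match the informed optimum throughout the family, after one chunk per slot is added to both delivery rates. We determine its worst case over the other system parameters. For binomial (including constant) arrivals and uncoded placement, it is asymptotic to $\ln B$ for totally ordered families, to $\frac12\ln^2B$ for an unknown retention curve shared by all videos, and to $B$ for unrestricted retention rates. With arbitrary coded placement, the same values hold within a factor $2+o(1)$. For general bounded i.i.d. arrivals, the three prices are $\Theta(\log B)$, $\Theta(\log^2B)$ and $\Theta(B^2)$. For a shared curve, binomial arrivals and Zipf popularity with a fixed exponent $\alpha$, the price is $\Theta(\log B)$ if $\alpha\le2$ and $\Theta((\log B)^{2-2/\alpha})$ if $\alpha>2$.

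## I. Introduction

Coded caching uses the contents of user caches to serve different requests with one transmission [2], and it remains effective when users fill their caches independently [3]. When files differ in popularity, the memory must be divided among them. For a fixed number of users with i.i.d. requests, spreading it evenly over the files above a popularity threshold is order-optimal [4], [5]. Other demand models require several caching levels [6].

The parts of a single video also differ in popularity, since viewers leave early [7]. Yang, Mohammadi Amiri and Gündüz [1] brought this effect into coded caching. Their users arrive over time, request one chunk per slot, and leave according to a *retention rate matrix*. They propose a numerically optimized cache allocation (OCA) and a threshold allocation (PCA), and they derive a lower bound on the average delivery rate.

Both allocations take the retention rate matrix as an input. However, this matrix describes viewing that happens after the caches have been filled. Here, we determine how far the results of [1] can be improved by dropping the assumption that it is known. The lower bound in [1] cannot answer this question. Its authors note that it is loose, and it treats one matrix at a time, whereas the question concerns what one placement can achieve for many matrices.

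The table gives the worst-case price of not knowing the matrix (Definition 2). The video popularities and the arrival distribution are still known.

| The matrix is known to lie in | Binomial arrivals | General arrivals |
|---|---|---|
| a totally ordered family | $\ln B$ | $\Theta(\log B)$ |
| the family with one curve for all videos | $\frac12\ln^2B$ | $\Theta(\log^2B)$ |
| the family of all matrices | $B$ | $B^2$ |

The four entries without $\Theta$ are asymptotically exact for uncoded placement, and hold within a factor $2+o(1)$ for arbitrary placement. The other two hold in both cases. Delivery codes are unrestricted throughout.

Thus the exponent of the retention law $j^{-\beta}$ used in the experiments of [1] can be left unknown at a logarithmic cost. An entire shared curve can be left unknown at a squared logarithmic cost. No coding technique reduces either order. Knowing *which* videos keep their audience is worth a polynomial factor. For Zipf popularity, we also find a change of behaviour at exponent $2$.

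We are not aware of earlier bounds on this price. For uniform popularity, one decentralized placement is optimal among uncoded placements for all numbers of users [8], so that uncertainty costs nothing. Work on learning popularities, such as [10], allows the caches to be refilled.

Our proofs use several known ideas. The allocation combines the threshold rule of [5] with the normalization used by Shtarkov in universal coding [11]. The converse starts from the entropy chain of Yu, Maddah-Ali and Avestimehr [9, Lemma 2], and our factor $2$ corresponds to their gap for uniform popularity. Its uncoded version follows [8], [14]. Adding memory requirements over groups of caches of different sizes appears in [6] and [12], where the content levels are given in advance. We extract the levels from the unknown placement itself, through the principal partition of a polymatroid [13].

Section II presents the model, and Section III the caching scheme. Section IV gives the lower bound, and Section V determines the price. Section VI concludes, and the Appendices contain the longer proofs.

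*Notations:* We write $[i:j]=\{i,\dots,j\}$, $[j]=[1:j]$, $x^+=\max\{x,0\}$ and $H_B=\sum_{j=1}^B1/j$. For a vector $(q_c)$ and a set $\mathcal S$, we write $q(\mathcal S)=\sum_{c\in\mathcal S}q_c$. We use $1/\infty=0$.

## II. System Model

A server holds $N$ videos of $F$ bits, each divided into $B\ge2$ chunks of equal size. The chunks $W_c$, $c=(i,j)\in\mathcal C\triangleq[N]\times[B]$, are independent and uniformly distributed. We call $[N]\times\{j\}$ *column* $j$. All sizes are measured in chunks, so a cache of $MF$ bits has size $m\triangleq MB>0$.

The numbers of arrivals in different slots are i.i.d., with a distribution $P_A$ on $[0:A_{\max}]$. Arrivals are *binomial* if $P_A=\mathrm{Binomial}(a,w)$ for some $a$ and $w$. The case $w=1$ gives constant arrivals.

Each user independently chooses video $i$ with probability $p_i$, where $p_1\ge\dots\ge p_N$. It then requests one chunk per slot, and reaches chunk $j$ with probability $p_{ij}$, where $1=p_{i1}\ge\dots\ge p_{iB}\ge0$. We write $\mathbf p=(p_i)$ and call $\mathbf P=(p_{ij})$ the retention rate matrix.

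In a steady-state slot, the requests in column $j$ come from the users who arrived $j$ slots earlier. Different columns are therefore independent. Let $\mathbf d$ be the vector of requests and $\mathcal D$ the set of requested chunks. Define
$$\pi_{ij}\triangleq\Pr\{(i,j)\in\mathcal D\}=1-\mathbb E\big[(1-p_ip_{ij})^A\big],\qquad A\sim P_A .$$

**Definition 1.** A *scheme* is a sequence of codes, with $F\to\infty$, of the following form.

- Users draw i.i.d. seeds, independently of the library and the requests. User $k$ stores $Z_k$, a fixed function of the library and its seed, of size at most $m$. Caches are never updated.
- In each slot, the requests and seeds of the active users are known to all. The server broadcasts a message of size at most $R_{\mathbf d}+o(1)$.
- For every $\mathbf d$, each active user recovers its chunk from this message and its cache, with vanishing error probability.

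The placement is *uncoded* if $Z_k$ consists of library bits at positions determined by the seed. The average delivery rate under $\mathbf P$ is $R(\mathbf P)\triangleq\mathbb E[R_{\mathbf d}]$.

We treat two classes of schemes together. Class $\kappa=1$ consists of the schemes with uncoded placement, and class $\kappa=2$ of all schemes. Let $R^*_\kappa(\mathbf P)$ be the infimum of $R(\mathbf P)$ over class $\kappa$.

**Definition 2.** Given $N,B,M,\mathbf p$ and $P_A$, the *price* of a family $\mathcal P$ of retention rate matrices is
$$\Gamma_\kappa(\mathcal P)\triangleq\inf_{\text{schemes in class }\kappa}\ \sup_{\mathbf P\in\mathcal P}\frac{1+R(\mathbf P)}{1+R^*_\kappa(\mathbf P)}.$$
We call the inner supremum the *ratio* of the scheme.

**Remark 1.** Some additive term is needed, since $R^*_\kappa(\mathbf P)=0$ whenever all chunks that can be watched under $\mathbf P$ fit in a cache.

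We consider three types of families:

- An *ordered* family is one in which any two matrices are comparable entrywise. An example is $p_{ij}=j^{-\beta}$, $\beta\ge0$.
- The *shared* family consists of all matrices with identical rows, $p_{ij}=r_j$.
- The *unrestricted* family consists of all retention rate matrices.

We associate with them the numbers
$$\Lambda\triangleq\begin{cases}1+\ln B,&\text{ordered},\\[2pt] 1+\sum_{j=2}^B\frac{\ln j}{j-1}=\frac12\ln^2B+O(1),&\text{shared},\\[2pt] B,&\text{unrestricted}.\end{cases}\tag{1}$$

## III. Retention-Blind Coded Caching

### A. Placement Phase

An *allocation* is a nonnegative vector $\mathbf Q=(q_c)$ with $q(\mathcal C)\le m$. Entries above $1$ are allowed. Each user gives every library bit an independent uniform mark in $[0,1]$, and stores the bits of $W_c$ whose marks are at most $q_c$. With high probability, this exceeds the capacity by at most $o(F)$ bits. The user drops any excess, and the server supplies those bits during delivery at negligible cost.

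### B. Delivery Phase

For $x\ge0$, let
$$u_{\mathbf Q}(\mathcal D,x)\triangleq|\{c\in\mathcal D:xq_c<1\}|,$$
which is nonincreasing in $x$. In each slot, the server chooses $x$ to minimize $(x-1)^++u_{\mathbf Q}(\mathcal D,x)$ and proceeds as follows.

1. It sends every requested chunk with $xq_c<1$ in full. If $x\le1$, all other requested chunks are fully cached, and delivery ends.
2. Otherwise, the remaining users disregard all stored bits with marks above $1/x$, and are served as in [3]. That is, for each nonempty set $\mathcal K$ of these users, the server sends the XOR, over $k\in\mathcal K$, of the bits of user $k$'s chunk that are held, among these users, by exactly $\mathcal K\setminus\{k\}$.

This rule does not use $\mathbf P$.

### C. Example

Let popularity be uniform, let $m=N$, and let $N$ users arrive in each slot. Suppose that everyone watches exactly $b$ chunks, where $b\in[B]$ is unknown.

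A designer who knows $b$ can cache a fraction $1/b$ of each of the first $b$ columns, and obtains $1+R\le b$. Without knowing $b$, take $q_{ij}=1/(jH_B)$. The choice $x=bH_B$ then gives $1+R\le bH_B$ for every $b$. Lemma 1 in Appendix B shows that the price of this family is at least $H_B/\kappa-o(1)$ as $N\to\infty$.

### D. Average Delivery Rate

**Theorem 1.** For every allocation $\mathbf Q$, the above scheme achieves
$$R_{\mathbf d}\le\min_{x\ge0}\big\{(x-1)^++u_{\mathbf Q}(\mathcal D,x)\big\}.\tag{2}$$
In particular, for every $\mathbf P$ and every $x\ge0$,
$$R(\mathbf P)\le(x-1)^++\pi(\{c:xq_c<1\}).\tag{3}$$

*Proof.* Step 1 costs $u_{\mathbf Q}(\mathcal D,x)$. In Step 2, each of the $K$ remaining users holds each relevant bit independently with probability $\theta=1/x$. Each user in $\mathcal K$ knows all terms of the XOR except its own, so decoding succeeds. By the law of large numbers, the cost tends to
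$$\sum_{z=1}^K\binom Kz\theta^{z-1}(1-\theta)^{K-z+1}\le\frac{1-\theta}{\theta}=x-1.\qquad\blacksquare$$

### E. Cache Allocation

Let $\mathcal P$ be a family of one of the three types, with $\Lambda$ as in (1). Define
$$\mathcal S(\mathbf P)\triangleq\{c:\pi_c\ge\Lambda/m\},\qquad v_c\triangleq\min\{|\mathcal S(\mathbf P)|:\mathbf P\in\mathcal P,\ c\in\mathcal S(\mathbf P)\},$$
with $v_c=\infty$ if there is no such matrix. Thus $m/v_c$ is the largest share that chunk $c$ would receive if the memory were spread evenly over one of the sets $\mathcal S(\mathbf P)$. We take
$$q_c=\frac{m}{\Lambda v_c}.\tag{4}$$

**Theorem 2.** Equation (4) defines an allocation. For every $\mathbf P\in\mathcal P$, it achieves
$$R(\mathbf P)\le\sum_{c\in\mathcal C}\min\{\pi_c,\Lambda/m\}.\tag{5}$$

*Proof.* The probability $\pi_{ij}$ is a nondecreasing function of $p_ip_{ij}$. Hence there is an $n$, independent of $\mathbf P$, such that
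$$[n]\times\{1\}\subseteq\mathcal S(\mathbf P)\subseteq[n]\times[B].$$
We check that $\sum_c1/v_c\le\Lambda$. This is trivial if $n=0$, so let $n\ge1$.

For the unrestricted family, $v_c\ge n$, and the sum is at most $B$.

For an ordered family, the sets $\mathcal S(\mathbf P)$ are nested. List the chunks in their order of appearance. The $k$th has $v_c\ge\max\{k,n\}$, so the sum is at most $1+\sum_{k=n+1}^{nB}1/k\le1+\ln B$.

For the shared family, $(i,j)\in\mathcal S(\mathbf P)$ implies $[i]\times[j]\subseteq\mathcal S(\mathbf P)$. Hence $v_{ij}\ge n+i(j-1)$. Column $1$ contributes at most $1$, and column $j\ge2$ at most
$$\int_0^n\frac{dz}{n+z(j-1)}=\frac{\ln j}{j-1}.$$

Finally, apply (3) with $x=\Lambda|\mathcal S(\mathbf P)|/m$. Every $c\in\mathcal S(\mathbf P)$ has $xq_c\ge1$, which gives (5). $\blacksquare$

## IV. Lower Bound

A coded cache need not devote any identifiable part of its memory to a given chunk. Nevertheless, every scheme is constrained by a single allocation, for all demands at once.

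**Theorem 3.** Fix $\delta\in(0,1/2]$, and let
$$\lambda\triangleq\kappa(1-\delta)^{-4},\qquad\gamma\triangleq8\delta^{-3}.$$
For every scheme in class $\kappa$, there is an allocation $\mathbf Q$ with the following properties.

(i) For every demand vector $\mathbf d$, with $y_{\mathbf d}=1+R_{\mathbf d}$,
$$u_{\mathbf Q}(\mathcal D,\lambda y_{\mathbf d})\le\gamma y_{\mathbf d}.\tag{6}$$

(ii) If arrivals are binomial, then for every $\mathbf P$, with $y=1+R(\mathbf P)$,
$$\pi(\{c:\lambda yq_c<1\})\le\gamma y.\tag{7}$$

For $\kappa=1$, one can take $q_c$ to be the limiting expected fraction of $W_c$ in a cache, along a subsequence of file sizes.

*Proof.* The idea is to determine how many caches must be pooled before little uncertainty remains about a given chunk. The reciprocals of these numbers satisfy a memory constraint. The details are in Appendix A. $\blacksquare$

At most $\lambda ym$ chunks satisfy $\lambda yq_c\ge1$. So, for binomial arrivals and every $\tau>0$, (7) implies
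$$\sum_c\min\{\pi_c,\tau/m\}\le(\gamma+\lambda\tau)\big(1+R^*_\kappa(\mathbf P)\big).\tag{8}$$
When only the order matters, we take $\delta=1/2$, so that $\lambda\le32$ and $\gamma=64$.

## V. The Price of Unknown Retention Rates

In this section, $\kappa\in\{1,2\}$. All upper bounds are attained by the scheme of Section III with a suitable allocation.

**Theorem 4.** For each of the three types of families, with $\Lambda$ as in (1),
$$\frac\Lambda\kappa\le\sup\Gamma_\kappa(\mathcal P)\le\kappa\Lambda+O(\Lambda^{3/4}).$$
The supremum is over $N$, $M$, $\mathbf p$, binomial $P_A$, and the families of that type. The lower bounds hold already for constant arrivals and, in the ordered case, for the family $p_{ij}=j^{-\beta}$, $\beta\ge0$.

*Proof.* By (5) and (8), $\Gamma_\kappa\le1+\gamma+\lambda\Lambda$. Take $\delta=\min\{1/2,\Lambda^{-1/4}\}$. The lower bounds are proved in Appendix B. $\blacksquare$

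**Remark 2.** The instances in Appendix B are heavily loaded, and all their entries $p_{ij}$ with $j\ge2$ can be made arbitrarily small. The lower bounds therefore persist if the matrix is known to within any fixed additive error.

**Remark 3.** An allocation with a single nonzero level $\bar q$, such as PCA, cannot achieve the logarithmic price with any delivery code. Consider the example of Section III-C with $N\to\infty$, and suppose that such an allocation has ratio at most $B$. For $b=B$, (7) allows at most $2\gamma B^2$ uncached chunks, so $\bar q\le(1+o(1))/B$. For $b=1$, (7) then forces $y\ge1/(\lambda\bar q)$. Letting $\delta\to0$ shows that the ratio is at least $B-o(1)$.

For general arrivals, the number of requests need not be concentrated, and we use different allocations.

**Theorem 5.** Let the supremum in Theorem 4 range over all bounded $P_A$. It is then $\Theta(\log B)$ for ordered families and $\Theta(\log^2B)$ for the shared family. For the unrestricted family,
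$$\frac{B^2}\kappa\le\sup\Gamma_\kappa(\mathcal P)\le\kappa B^2+O(B^{7/4}).$$

*Proof.* The extra factor $B$ comes from rare bursts of users, whose columns must be served in separate slots. The full proof is in Appendix C. $\blacksquare$

Finally, we consider Zipf popularity.

**Theorem 6.** Fix $\alpha\ge0$, and let $p_i\propto i^{-\alpha}$. For the shared family, the supremum of $\Gamma_\kappa$ over $N$, $M$ and binomial $P_A$ is
$$\Theta(\log B)\quad\text{if }\alpha\le2,\qquad\qquad\Theta\big((\log B)^{2-2/\alpha}\big)\quad\text{if }\alpha>2.$$
The implied constants depend only on $\alpha$.

*Proof.* See Appendix D. $\blacksquare$

## VI. Conclusions

We have determined the worst-case value of knowing the audience retention rates in the decentralized model of [1]. If the candidate matrices are ordered, or if all videos share a curve, one uncoded placement comes within a polylogarithmic factor of every informed scheme, in the sense of Definition 2. For unrestricted retention rates, the loss is linear in $B$ under binomial arrivals and quadratic under general arrivals. Coded placement improves none of these orders. We have not determined the leading constants for coded placement, nor those of the two logarithmic prices under general arrivals.

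## Appendix A: Proof of Theorem 3

Consider an infinite sequence of users with i.i.d. seeds. All entropies are conditioned on the seeds and measured in chunks. For $k\ge0$ and $\mathcal A\subseteq\mathcal C$, define
$$f_k(\mathcal A)=\lim H(W_{\mathcal A}\mid Z_1,\dots,Z_k),\qquad g_k(\mathcal A)=\lim H(Z_1,\dots,Z_k\mid W_{\mathcal A}),$$
along a subsequence of file sizes on which all these limits exist.

Each $f_k$ is nondecreasing and submodular, and $f_k(\mathcal A)\le f_0(\mathcal A)=|\mathcal A|$. By the symmetry of the users, the increments of $g_k(\mathcal A)$ in $k$ are nonincreasing. Hence $g_k(\mathcal A)/k$ is nonincreasing. We also have $g_1(\emptyset)\le m$ and
$$|\mathcal A|+g_k(\mathcal A)=g_k(\emptyset)+f_k(\mathcal A).\tag{9}$$

Fix $\mathbf d$ and distinct chunks $c_1,\dots,c_s\in\mathcal D$, and put $\mathcal T_k=\{c_1,\dots,c_k\}$. Label the users so that user $k$ requests $c_k$. If $X$ is the broadcast message, Fano's inequality gives
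$$H(X\mid Z_{[k-1]},W_{\mathcal T_{k-1}})\ge H(W_{c_k}\mid Z_{[k]},W_{\mathcal T_{k-1}})+H(X\mid Z_{[k]},W_{\mathcal T_k})-o(1).$$
Summing over $k$ yields the bound of [9, Lemma 2]:
$$R_{\mathbf d}\ge\sum_{k=1}^s\big[f_k(\mathcal T_k)-f_k(\mathcal T_{k-1})\big].\tag{10}$$

We will construct an allocation such that, for every $\mathbf d$,
$$u_{\mathbf Q}\big(\mathcal D,\kappa(1-\delta)^{-3}y_{\mathbf d}\big)\le2\delta^{-3}y_{\mathbf d}.\tag{11}$$
This implies (6). Put $x=y_{\mathbf d}/(1-\delta)$, so that $1<x\le2y_{\mathbf d}$.

### 1) Uncoded placement

Pass to a further subsequence on which the expected cached fraction of each $W_c$ converges, and let $q_c$ be its limit. Each $f_k$ is additive, and Jensen's inequality gives $f_k(\{c\})\ge(1-q_c)^k$.

Suppose that $t\ge x/\delta^3$ requested chunks have $xq_c<1$. Then (10) gives
$$y_{\mathbf d}\ge\sum_{k=0}^t(1-1/x)^k\ge x(1-e^{-t/x})>(1-\delta)x=y_{\mathbf d},$$
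a contradiction. Hence $u_{\mathbf Q}(\mathcal D,x)<x/\delta^3$, which implies (11).

### 2) Arbitrary placement: the allocation

For $\varepsilon\in(0,1)$, the function $\psi(\mathcal A)=\varepsilon|\mathcal A|-f_k(\mathcal A)$ is supermodular. Its maximizers are therefore closed under union. Let $\mathcal A_k(\varepsilon)$ be the largest one. Note that $\mathcal A_0(\varepsilon)=\emptyset$.

These sets grow with both $k$ and $\varepsilon$. To see this, let $\psi'$ correspond to $k'\ge k$ and $\varepsilon'\ge\varepsilon$. The difference $f_k(\mathcal A)-f_{k'}(\mathcal A)$ is the limit of $I(W_{\mathcal A};Z_{[k+1:k']}\mid Z_{[k]})$, so $\psi'-\psi$ is nondecreasing in $\mathcal A$. If $\mathcal A$ and $\mathcal A'$ are the largest maximizers of $\psi$ and $\psi'$, then
$$\psi'(\mathcal A\cup\mathcal A')-\psi'(\mathcal A')\ge\psi'(\mathcal A)-\psi'(\mathcal A\cap\mathcal A')\ge\psi(\mathcal A)-\psi(\mathcal A\cap\mathcal A')\ge0.$$
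Thus $\mathcal A\subseteq\mathcal A'$.

Define
$$s_c(\varepsilon)\triangleq\min\{k:c\in\mathcal A_k(\varepsilon)\}\in\{1,2,\dots,\infty\},$$
which is nonincreasing in $\varepsilon$.

Fix $\varepsilon$, write $\mathcal A_k=\mathcal A_k(\varepsilon)$, and let $n_k=|\mathcal A_k\setminus\mathcal A_{k-1}|$. The optimality of $\mathcal A_k$ gives $f_k(\mathcal A_k)-f_k(\mathcal A_{k-1})\le\varepsilon n_k$. By (9),
$$\frac{g_k(\mathcal A_{k-1})}k\ge\frac{(1-\varepsilon)n_k}k+\frac{g_k(\mathcal A_k)}k\ge\frac{(1-\varepsilon)n_k}k+\frac{g_{k+1}(\mathcal A_k)}{k+1}.$$
Summing over $k\ge1$, we obtain
$$\sum_c\frac{1-\varepsilon}{s_c(\varepsilon)}\le m.\tag{12}$$

Now set
$$\sigma_c\triangleq\int_\delta^1s_c(\varepsilon)\,d\varepsilon,\qquad J\triangleq\int_\delta^1(1-\varepsilon)\,d\varepsilon=\frac{(1-\delta)^2}2,\qquad q_c\triangleq\frac J{\sigma_c}.$$
The Cauchy–Schwarz inequality gives
$$\frac{J^2}{\sigma_c}\le\int_\delta^1\frac{(1-\varepsilon)^2}{s_c(\varepsilon)}\,d\varepsilon.$$
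Summing over $c$ and using (12) gives $J^2\sum_c1/\sigma_c\le mJ$. Hence $\mathbf Q$ is an allocation. It does not depend on $\mathbf d$.

### 3) Arbitrary placement: the rate

We first show that, for every $\mathcal T\subseteq\mathcal C$ and $k\ge0$,
$$f_k(\mathcal T)\ge\int_0^1|\mathcal T\setminus\mathcal A_k(\varepsilon)|\,d\varepsilon.\tag{13}$$
Take $0=\varepsilon_0<\varepsilon_1<\dots<\varepsilon_n<1$. For $l\in[n]$, put $\mathcal B_l=\mathcal A_k(\varepsilon_l)$. Put $\mathcal B_{n+1}=\mathcal C$ and $\mathcal E_l=\mathcal T\cap(\mathcal B_{l+1}\setminus\mathcal B_l)$. The chain rule, submodularity and the optimality of $\mathcal B_l$ give
$$f_k(\mathcal T)\ge\sum_{l=1}^n\big[f_k(\mathcal B_l\cup\mathcal E_l)-f_k(\mathcal B_l)\big]\ge\sum_{l=1}^n\varepsilon_l|\mathcal E_l|=\sum_{l=1}^n(\varepsilon_l-\varepsilon_{l-1})|\mathcal T\setminus\mathcal B_l|.$$
Refining the partition proves (13).

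Let $\mathcal T=\{c\in\mathcal D:\sigma_c>x\}$. Its size $t$ is the left side of (11). Suppose that $t\ge x/\delta^3$, and put $s=\lceil x/\delta\rceil-1<t$.

Choose $c_1,\dots,c_s$ uniformly from $\mathcal T$ without replacement. Given $\mathcal T_{k-1}$, there are at most $t$ choices for $c_k$. The corresponding values of the $k$th term of (10) are nonnegative. By submodularity, their sum is at least
$$f_k(\mathcal T)-f_k(\mathcal T_{k-1})\ge f_k(\mathcal T)-(k-1).$$
Average (10), add $1=f_0(\mathcal T)/t$, and apply (13). This gives
$$y_{\mathbf d}\ge\frac1t\sum_{k=0}^sf_k(\mathcal T)-\frac{s^2}{2t}\ge\frac1t\sum_{c\in\mathcal T}\int_0^1\min\{s_c(\varepsilon),s+1\}\,d\varepsilon-\frac{s^2}{2t}.$$

If $s_c(\delta)\le s+1$, the integral is at least $\sigma_c>x$. Otherwise, it is at least $\delta(s+1)\ge x$. Also, $s^2/(2t)\le\delta x/2$. Hence $y_{\mathbf d}\ge(1-\delta/2)x>y_{\mathbf d}$, a contradiction. This proves (11).

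### 4) Binomial arrivals

Regard each slot as having $a$ potential users, each of whom arrives with probability $w$. Suppose that a potential user requests two given chunks of one column with probabilities $\xi$ and $\xi'$. Neither chunk is requested with probability
$$(1-\xi-\xi')^a\le(1-\xi)^a(1-\xi')^a.$$
Since different columns are independent, the indicators of the events $\{c\in\mathcal D\}$ have nonpositive pairwise covariances.

Let $\mathcal U=\{c:\lambda yq_c<1\}$ and $\mu=\pi(\mathcal U)$. Then $|\mathcal D\cap\mathcal U|$ has mean $\mu$ and variance at most $\mu$.

By Markov's inequality, $y_{\mathbf d}\le y/(1-\delta)$ with probability at least $\delta$. On this event, (11) gives $|\mathcal D\cap\mathcal U|\le4y/\delta^3$. If $\mu>8y/\delta^3$, Chebyshev's inequality would give $\delta\le4/\mu<\delta^3/2$, which is impossible. This proves (7). $\blacksquare$

## Appendix B: Proof of Theorem 4

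Let $m$ and $G$ be positive integers, and divide $N=Gm$ videos into $G$ groups of size $m$. *Block* $(g,j)$ consists of the $j$th chunks of the videos in group $g$.

**Lemma 1.** Fix $G$ and a collection $\mathfrak S$ of nonempty sets of blocks that covers all blocks. Suppose that for each $m$ we are given $\mathbf p$, binomial arrivals, and matrices $\mathbf P_{\mathcal S}$, $\mathcal S\in\mathfrak S$, such that under $\mathbf P_{\mathcal S}$:

- every chunk in a block of $\mathcal S$ has $\pi_c\ge1/2$;
- the values $\pi_c$ of all other chunks sum to at most $1/m$.

Then
$$\liminf_{m\to\infty}\Gamma_\kappa(\{\mathbf P_{\mathcal S}\})\ge\frac\Sigma\kappa,\qquad\text{where }\ \Sigma\triangleq\sum_{(g,j)}\frac1{\min\{|\mathcal S|:(g,j)\in\mathcal S\in\mathfrak S\}}.$$

*Proof.* Spread the memory evenly over the blocks of $\mathcal S$, and use (3) with $x=|\mathcal S|$. This gives $1+R^*_\kappa(\mathbf P_{\mathcal S})\le(1+1/m)|\mathcal S|$.

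Consider a scheme with ratio $\rho$, and its allocation from Theorem 3. Under $\mathbf P_{\mathcal S}$, it has $y\le\rho(1+1/m)|\mathcal S|$. By (7), at most $2\gamma y$ chunks in the blocks of $\mathcal S$ have $q_c<1/(\lambda y)$. Each block of $\mathcal S$ thus receives a total allocation of at least
$$\frac{m-2\gamma y}{\lambda y}\ge\frac m{\lambda\rho(1+1/m)|\mathcal S|}-\frac{2\gamma}\lambda.$$
For each block, use the smallest $\mathcal S$ that contains it. Since the allocations sum to at most $m$,
$$\rho\ge\frac\Sigma{(1+1/m)(\lambda+2\gamma GB/m)}.$$
Let $m\to\infty$ and then $\delta\to0$. $\blacksquare$

To apply the lemma, fix $m$ and positive exponents $e_1,\dots,e_G$. Give each video in group $g$ a popularity proportional to $L^{e_g}$, and let $\lceil m\sum_gL^{e_g}\rceil$ users arrive in every slot. Let $L\to\infty$. For a video $i$ in group $g$, we have $\pi_{ij}\to1$ if $L^{e_g}p_{ij}\to\infty$, and $\pi_{ij}\to0$ if $L^{e_g}p_{ij}\to0$. Each construction below therefore satisfies the hypotheses of the lemma for large $L$.

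*Ordered family.* Choose the exponents so that the $G(B-1)$ numbers $e_g/\ln j$, $j\ge2$, are distinct. Let $p_{ij}=j^{-\beta}$ with $\beta=z\ln L$, where $z>0$ is none of these numbers. Then $L^{e_g}p_{ij}=L^{e_g-z\ln j}$. As $z$ decreases, the set $\mathcal S$ starts from the $G$ blocks of column $1$ and grows by one block at a time. Taking one value of $z$ for each set gives
$$\Sigma=1+\sum_{k=G+1}^{GB}\frac1k.$$

*Shared family.* Let $e_g=G+1-g$. For $h\in[G]$ and $b\in[B]$, take $r_j=L^{1/2-e_h}$ for $2\le j\le b$, and $r_j=0$ for $j>b$. The resulting set is $([G]\times\{1\})\cup([h]\times[b])$. Hence
$$\Sigma=1+\sum_{j=2}^B\sum_{g=1}^G\frac1{G+g(j-1)}.$$

*Unrestricted family.* Let all $e_g=1$. For $h\in[G]$ and $j\ge2$, take $p_{ij}=L^{-1/2}$ in group $h$ and $p_{ij}=0$ elsewhere. Each set has $G+B-1$ blocks, so
$$\Sigma=\frac{GB}{G+B-1}.$$

In all three cases, $\Sigma\to\Lambda$ as $G\to\infty$. $\blacksquare$

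## Appendix C: Proof of Theorem 5

The two logarithmic lower bounds follow from Theorem 4. For the upper bounds, we may assume $P_A(0)<1$.

### 1) A cost functional

For a random set $\mathcal D$ of chunks, define
$$\varphi_{\mathbf Q}(\mathcal D)\triangleq\min_{x\ge0}\{x+u_{\mathbf Q}(\mathcal D,x)\},\qquad\Phi(\mathcal D)\triangleq\inf_{\mathbf Q}\mathbb E\,\varphi_{\mathbf Q}(\mathcal D).$$
We write $\Phi(\mathbf P)$ when $\mathcal D$ is the demand set under $\mathbf P$. By (2), the allocation $\mathbf Q$ achieves $R\le\mathbb E\varphi_{\mathbf Q}$. By (6) with $\delta=1/2$,
$$\Phi(\mathbf P)\le96\big(1+R^*_\kappa(\mathbf P)\big).\tag{14}$$

We use four properties.

(a) The function $\varphi_{\mathbf Q}$ is nondecreasing and subadditive in $\mathcal D$. For a union, use the larger of the two values of $x$.

(b) If $\mathbf Q'\ge\mathbf Q/L$ with $L\ge1$, then $\varphi_{\mathbf Q'}\le L\varphi_{\mathbf Q}$, as is seen by replacing $x$ with $Lx$. Averaging $L$ allocations therefore gives
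$$\Phi(\mathcal D_1\cup\dots\cup\mathcal D_L)\le L\sum_l\Phi(\mathcal D_l).$$

(c) For fixed disjoint sets $\mathcal C_l$ of chunks, $\sum_l\Phi(\mathcal D\cap\mathcal C_l)\le\Phi(\mathcal D)$. Indeed, given $\mathbf Q$, let $w_l=q(\mathcal C_l)/m$. Let $\mathbf Q_l$ be the restriction of $\mathbf Q/w_l$ to $\mathcal C_l$, or zero if $w_l=0$. For every $x$,
$$\varphi_{\mathbf Q_l}(\mathcal D\cap\mathcal C_l)\le w_lx+u_{\mathbf Q}(\mathcal D\cap\mathcal C_l,x).$$
Sum over $l$, minimize over $x$, and take expectations.

(d) Both $\mathbb E\varphi_{\mathbf Q}$ and $\Phi$ are nondecreasing and continuous in the retention rates. Monotonicity follows by coupling the demand sets. Continuity holds because $0\le\varphi_{\mathbf Q}\le NB$ and the distribution of $\mathcal D$ is continuous in these rates.

Let $\Phi_0>0$ be the value of $\Phi$ for the requests in column $1$. It does not depend on $\mathbf P$. The requests in any column are stochastically dominated by a copy of those in column $1$. So (a) and (b) give
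$$\Phi_0\le\Phi(\mathbf P)\le B^2\Phi_0.$$

### 2) Ordered families

We use a standard doubling argument. Replace $\mathcal P$ by its closure, which is compact and still ordered. Let $K=\lceil2\log_2B\rceil$.

For $k\in[0:K]$, let $\mathbf P_k$ be the largest member with $\Phi(\mathbf P_k)\le2^k\Phi_0$. Choose an allocation whose expected cost $\mathbb E\varphi$ under $\mathbf P_k$ is at most $2^{k+1}\Phi_0$. If there is no such member, choose the zero allocation. Let $\mathbf Q$ be the average of these $K+1$ allocations.

Given $\mathbf P$, take the least $k$ with $\Phi(\mathbf P)\le2^k\Phi_0$. Then $\mathbf P\le\mathbf P_k$ and $2^k\Phi_0\le2\Phi(\mathbf P)$. By (b) and (d),
$$\mathbb E\varphi_{\mathbf Q}\le4(K+1)\Phi(\mathbf P).$$
With (14), this gives the bound $O(\log B)$.

### 3) The shared family

For $0\le l\le\lfloor\log_2B\rfloor$, let $\mathcal C_l$ consist of the columns $j\in[B]$ with $2^l\le j<2^{l+1}$. Let $\Psi_l(r)$ be the value of $\Phi$ for $2^l$ independent columns, each with retention rate $r\in[0,1]$.

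The function $\Psi_l$ is continuous and nondecreasing, with $\Psi_l(0)=0$. Property (b) gives $\Psi_l\le4\Psi_{l-1}$. In particular, $\Psi_l(1)\le4^l\Phi_0$.

For $k\in[0:3l]$, let $r_{l,k}$ be the largest $r$ with $\Psi_l(r)\le2^{-k}\Psi_l(1)$. Choose an allocation with expected cost at most $2^{1-k}\Psi_l(1)$ for the requests in $\mathcal C_l$ at the constant retention rate $r_{l,k}$. Let $\mathbf Q$ be the average of all these allocations. Their number is $L=\sum_l(3l+1)=O(\log^2B)$.

Now fix a curve $(r_j)$. For each $l$, take the largest $k\in[0:3l]$ with $\Psi_l(r_{2^l})\le2^{-k}\Psi_l(1)$. All retention rates in $\mathcal C_l$ are then at most $r_{l,k}$. Considering the cases $k<3l$ and $k=3l$ separately, we find
$$2^{-k}\Psi_l(1)\le2\Psi_l(r_{2^l})+2^{-l}\Phi_0.$$
Properties (a), (b) and (d) give
$$\mathbb E\varphi_{\mathbf Q}\le2L\sum_l\big(2\Psi_l(r_{2^l})+2^{-l}\Phi_0\big).$$

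For $l\ge1$, the set $\mathcal C_{l-1}$ has $2^{l-1}$ columns, each with retention rate at least $r_{2^l}$. Hence
$$\Psi_l(r_{2^l})\le4\Psi_{l-1}(r_{2^l})\le4\Phi(\mathcal D\cap\mathcal C_{l-1}).$$
By (c), these terms sum to at most $4\Phi(\mathbf P)$. Also, $\Psi_0(r_1)=\Phi_0\le\Phi(\mathbf P)$. Thus $\mathbb E\varphi_{\mathbf Q}\le24L\,\Phi(\mathbf P)$, and (14) gives the bound $O(\log^2B)$.

### 4) The unrestricted family: upper bound

Choose a matrix and a scheme in class $\kappa$ for which $y=1+R$ is arbitrarily close to $\inf_{\mathbf P}(1+R^*_\kappa(\mathbf P))$. Take the allocation $\mathbf Q$ of Theorem 3, and define $q'_{ij}=q_{i1}/B$.

Using $x=B\lambda y_{\mathbf d}$ and (6), the requests in column $1$ have $\mathbb E\varphi_{\mathbf Q'}\le(B\lambda+\gamma)y$. By stochastic domination, the same bound holds for every column under every matrix. Property (a) now gives
$$\Gamma_\kappa\le1+B(B\lambda+\gamma).$$
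Take $\delta=\min\{1/2,B^{-1/4}\}$.

### 5) The unrestricted family: lower bound

Take $G$ groups of $n$ equally popular videos, with blocks defined as in Appendix B. Let $P_A(a)=w$ and $P_A(0)=1-w$. Under $\mathbf P_g$, the videos of group $g$ are watched to the end, and all others are abandoned after one chunk.

Put $Y=\sqrt G+B-1$. A designer who knows $g$ can allocate $m/(Y\sqrt G\,n)$ to each first chunk, and $m/(Yn)$ to each later chunk of group $g$. Each column contains a request with probability at most $w$. So (a) gives
$$R^*_\kappa(\mathbf P_g)\le wY^2n/m.$$

Now consider any scheme in class $\kappa$. Let $m_{gj}$ be the total that its allocation from Theorem 3 gives to block $(g,j)$. By (6), every demand containing this block satisfies
$$y_{\mathbf d}\ge y_{gj}\triangleq\frac n{\gamma+\lambda m_{gj}}.$$
Since $\sum_{g,j}m_{gj}\le m$, convexity shows that some $g$ has
$$\sum_jy_{gj}\ge\frac{GB^2n}{\gamma GB+\lambda m}.$$

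Under $\mathbf P_g$, consider the event that the only arrivals in the last $B$ slots occurred $j$ slots earlier, and that all of block $(g,j)$ is requested. These $B$ events are disjoint. As $a\to\infty$, each has probability tending to $w(1-w)^{B-1}$. The supremum of $\Gamma_\kappa$ is therefore at least
$$\frac{w(1-w)^{B-1}GB^2n}{(\gamma GB+\lambda m)(1+wY^2n/m)}.$$
Let $n\to\infty$, $m\to\infty$, $w\to0$, $G\to\infty$ and $\delta\to0$, in this order. The limit is $B^2/\kappa$. $\blacksquare$

## Appendix D: Proof of Theorem 6

Put $\ell=1+\ln B$. Let $\nu_{ij}=awp_ir_j$ be the expected number of requests for chunk $(i,j)$. Then
$$\tfrac12\min\{\nu_c,1\}\le\pi_c\le\nu_c.$$
We use Theorem 3 with $\delta=1/2$.

### 1) Upper bound

If $m<1$, sending all requested chunks has a constant ratio, by (8) with $\tau=1$. So let $m\ge1$. Then (8) gives
$$V\triangleq\sum_c\min\{\nu_c,1/m\}\le192\big(1+R^*_\kappa(\mathbf P)\big).$$
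Define
$$\bar\alpha=\max\{\alpha,2\},\qquad h=\ell^{2/\bar\alpha},\qquad\Delta=h^{\bar\alpha-1}=\ell^2/h.$$
Note that $1\le h\le\ell\le\Delta$. It suffices to find one allocation that achieves $R=O(\Delta V)$ for every curve.

Let $n_j=|\{i:m\nu_{ij}\ge1\}|$. These numbers are nonincreasing and sum to at most $mV$. Moreover, $n_1$ does not depend on the curve. Let $\mathcal S$ contain all of column $j$ if $n_j=N$, and the chunks $(i,j)$ with $i\le n_j/h$ otherwise.

We first bound the cost of the chunks outside $\mathcal S$. Those with $i>n_j$ contribute at most $V$ in total. If $1\le n_j<N$, then $m\nu_{n_j+1,j}<1$. So, for $n_j/h<i\le n_j$,
$$m\nu_{ij}\le(2n_j/i)^\alpha\le2^\alpha h^{\bar\alpha-2}(n_j/i)^2.$$
Since $\sum_{i>z}i^{-2}\le2/z$ for $z>0$, these terms sum to at most $2^{\alpha+1}\Delta n_j$. Hence
$$\pi(\mathcal C\setminus\mathcal S)\le(1+2^{\alpha+1}\Delta)V.$$

For $i\le n_1$, define the weights
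$$\eta_{ij}=\frac1{jN}+\frac1{\max\{n_1,ijh\}},$$
and put $\eta_{ij}=0$ otherwise. They do not depend on the curve. Using $h\le\ell\le B$, we have
$$\sum_{i,j}\eta_{ij}\le\ell+\sum_{j=1}^B\frac{2\ln(1+jh)}{jh}\le\ell+\frac{4\ell^2}h\le5\Delta.$$
Thus $q_{ij}=m\eta_{ij}/(5\Delta)$ is an allocation.

Since $mV\ge\max\{n_1,jn_j\}$, every $(i,j)\in\mathcal S$ satisfies $\eta_{ij}mV\ge1$. Applying (3) with $x=5\Delta V$ gives $R\le5\Delta V+\pi(\mathcal C\setminus\mathcal S)=O(\Delta V)$.

### 2) Lower bound

For any $\alpha$, apply Lemma 1 with $G=1$, sufficiently many arrivals per slot, and the curves that equal $1$ up to chunk $b$ and $0$ afterwards. This gives the lower bound $H_B/\kappa$, which settles the case $\alpha\le2$.

Let $\alpha>2$. Since $\Gamma_\kappa\ge1$, we may assume that $B$ is large. Put $t=\lfloor\log_2B\rfloor$, and now let $h$ be the power of two in $[\ell^{2/\alpha},2\ell^{2/\alpha})$. Take $N=m=2^{t+1}h$, so that $h^\alpha\le m$. Let $\lceil N^{\alpha-1}/p_1\rceil$ users arrive in each slot. Then
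$$(N/i)^\alpha r_j\le m\nu_{ij}\le2(N/i)^\alpha r_j.$$

For integers $0\le k<l\le t$, put $n=N/2^k$ and $b=2^l$. Consider the curve with $r_j=(n/N)^\alpha$ for $2\le j\le b$, and $r_j=0$ for $j>b$.

An informed designer can spread the memory evenly over column $1$ and $[n]\times[2:b]$. This set has at least $m$ and at most $2nb$ chunks. The remaining chunks have total request probability at most $2nb/m$. So (3) gives $1+R^*_\kappa\le4nb/m$, and a scheme with ratio $\rho$ has $y\le4\rho nb/m$ on this curve.

Take the allocation of that scheme from Theorem 3, and consider
$$\mathcal T_{k,l}=\Big\{(i,j):\frac n{2h}<i\le\frac nh,\ \ \frac b2<j\le b\Big\}.$$
This set has $nb/(4h)$ chunks, each with $\pi_c\ge h^\alpha/(2m)$. By (7), at most $512\rho nb/h^\alpha$ of them have $\lambda yq_c<1$.

If $\rho\le h^{\alpha-1}/4096$, this is at most half of the set. In that case,
$$q(\mathcal T_{k,l})\ge\frac{nb}{8h}\cdot\frac m{128\rho nb}=\frac m{1024\rho h}.$$
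The $t(t+1)/2$ sets $\mathcal T_{k,l}$ are disjoint, and the allocation is the same for all the curves. Therefore
$$\rho\ge\min\Big\{\frac{h^{\alpha-1}}{4096},\ \frac{t(t+1)}{2048h}\Big\}=\Omega\big(\ell^{2-2/\alpha}\big).\qquad\blacksquare$$
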